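# Tight Regret for Multi-Unit Bandit Sequential Posted Pricing via Marginal Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller meets $n$ buyers in a fixed order on each of $T$ days, makes each a take-it-or-leave-it offer, and sees only who accepts. Singla and Wang showed that with one item per day and unknown regular value distributions, regret $\widetilde O(n^{2.5}\sqrt T)$ is achievable. We determine how far the coefficient of $\sqrt T$ can be reduced, for one item and for every daily supply of $k\le n/2$ units.

Up to logarithmic factors, the answer is $k^{3/4}\sqrt n$. We prove an $\Omega(k^{3/4}\sqrt{nT})$ lower bound for $T\ge nk^{5/2}$, and for large $T$ it holds even when the buyers are known to be identically distributed. We match it with a polynomial-time algorithm. Both proofs rest on the same count: the seller's dynamic program has $nk$ marginal values, and in the worst case about $n\sqrt k$ of them matter for learning.

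## 1 Introduction

In Sequential Posted Pricing, a seller approaches buyers one at a time and quotes each a price while supply lasts. Such mechanisms approximate the optimal revenue in many settings [CHMS10], and with several identical units they are the basic model of revenue management [GvR94]. If the value distributions are known, a dynamic program computes the optimal prices.

**Learning the Prices.** Singla and Wang [SW24] introduced Bandit Sequential Posted Pricing (BSPP), in which the distributions are unknown and one item is for sale on each of $T$ days. For $n$ regular buyers they obtained regret $O(n^{2.5}\sqrt T\log T)$, using a property of the revenue function that they call half-concavity. The exponent of $T$ is already optimal for one buyer [LSTW23a]. This leaves the question of how the regret must grow with the size of the market.

**Limited Supply.** With $k$ units, the right price for a buyer depends on the remaining stock. If each buyer were one learning problem, we would expect regret $\sqrt{nkT}$. If each pair of a buyer and a stock level were a separate problem, we would expect $k\sqrt{nT}$. We show that the minimax regret is the geometric mean of these two guesses.

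### 1.1 Model and Results

Each day the seller has $k\le n$ identical units. Buyers $1,\dots,n$ arrive in order with fresh independent values $v_i\sim\mathcal D_i$. Each $\mathcal D_i$ is unknown, is supported in $[0,1]$, has a density, and is regular (Definition 2.1).

A *policy* $\pi$ chooses the price $p_i\in[0,1]$ as a function of that day's earlier purchases, and buyer $i$ buys if $v_i\ge p_i$. After the stock runs out, we set $p_i=1$ by convention. Let $\mathsf{Rev}(\pi)$ be the expected revenue of a day, and let $\mathsf{Opt}=\max_\pi\mathsf{Rev}(\pi)$.

**Multi-Unit BSPP.** On day $t$ the seller picks a policy $\pi_t$ and observes which offers are accepted. The regret is
$$T\cdot\mathsf{Opt}-\mathbf E\sum_{t=1}^T\mathsf{Rev}(\pi_t).$$
For $k=1$, a policy is a price vector and the feedback is the winner's identity, which is the model of [SW24]. Throughout, $\widetilde O$ hides powers of $\log(nT)$.

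**Main Result 1** (Informal Theorem 3.1). *For $n\ge2k$ and $T\ge nk^{5/2}$, every algorithm has regret $\Omega(k^{3/4}\sqrt{nT})$ on some instance with regular buyers. For large enough $T$, this holds even for identically distributed buyers.*

One consequence is that scarcity makes learning polynomially harder. With $k=n$ the buyers decouple, and $n$ copies of the single-buyer algorithm of [SW24] give regret $\widetilde O(n\sqrt T)$. With $k=n/2$, the regret is $\Omega(n^{5/4}\sqrt T)$.

Another consequence concerns the original single-item model. A factor $\sqrt n$ is necessary for all $T\ge n^5$, even when the seller knows that there is only one distribution to learn.

The next result shows that the lower bound is tight.

**Main Result 2** (Informal Theorem 4.1). *For $k$ units and $n$ regular buyers, a polynomial-time algorithm has regret $\widetilde O(k^{3/4}\sqrt{nT})$.*

We do not determine the logarithmic factors, or the minimax regret when $T<nk^{5/2}$ or $k>n/2$. For identical buyers and $k>1$, our threshold on $T$ is not explicit.

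### 1.2 Techniques

**Hiding $n\sqrt k$ Problems in One Instance.** Selling to buyer $i$ with $j$ units left forfeits the *marginal value* $C_i(j)$ of a unit. The seller therefore faces a single-buyer pricing problem with production cost $C_i(j)$.

We construct a distribution for which the optimal sale probability is $(1+O(1/\sqrt k))k/n$ at every relevant cost. Under any good policy the stock then behaves like a binomial walk, so each buyer sees about $\sqrt k$ stock levels. Their marginal values are well separated, and we hide one bit near each of them. As in a single-item construction of Jin, Kesselheim, Ma and Singla [JKMS24], the hidden bits move the optimal prices but preserve the value of the dynamic program.

**Few Marginal Values Suffice.** For the upper bound, concentration of the stock under the optimal policy is not enough. Near-optimal policies can follow very different trajectories, and a learner may visit all of them. We prove a statement that applies to all policies at once.

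**Main Result 3** (Informal Lemma 2.3). *For each buyer there is a fixed list of $\widetilde O(\sqrt k)$ costs with the following property. Charge each offered price its smallest suboptimality over the costs in the list. Then the expected total charge of any policy is at most its one-day regret plus $1/T$.*

Our algorithm is optimistic and never needs to know these lists. Regularity makes $1/\Pr[v_i\ge p]$ convex, and we use this to bound the number of poorly estimated offers that are near-optimal for any one cost.

### 1.3 Further Related Work

**Learning Posted Prices.** Regret minimization for one buyer goes back to [KL03]. Paes Leme, Sivan, Teng and Worah [LSTW23a, LSTW23b] study pricing queries to a regular distribution, and their lower bounds also use local perturbations that preserve regularity. The single-item lower bound of [JKMS24] is $\Omega(n/\varepsilon^2)$ samples, for non-identical three-point distributions. Agarwal, Ghuge, Nagarajan and Zhuo [AGNZ] obtain $\sqrt T$-type regret for sequential pricing with finite supports. Regularity does not give $\sqrt T$ regret for uniform pricing [CJLZ26] or for profit in bilateral trade [BDFL26].

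**Pricing with Inventory.** The monotonicity of marginal values is classical [GvR94]. Learning within one selling season is studied in [BZ09, BDKS15]. Den Boer and Zwart [dBZ15] consider repeated seasons, as we do, and obtain $O(\log^2T)$ regret for parametric demand.

**Tools.** Optimistic dynamic programming is standard [AOM17], and so is charging estimation errors to suboptimality gaps [SJ19]. Our confidence sets test all intervals, as in shape-constrained estimation [Düm03]. The proof of Lemma 2.3 is related in spirit to martingale bid prices [AA09] and to compensated coupling [VB21].

## 2 Marginal Values of the Inventory

In this section we set up the dynamic program and prove Main Result 3.

### 2.1 Notation

Write $q_i(p)=\Pr[v_i\ge p]$.

**Definition 2.1** (Regularity [Mye81]). $\mathcal D_i$ is *regular* if $R_i(x)=x\cdot\max\{p:q_i(p)\ge x\}$ is concave on $(0,1]$.

We use the following notation throughout.

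- $g_i(c)=\max_{p\in[0,1]}(p-c)q_i(p)$ is the *profit function*. It is convex with slopes in $[-1,0]$, and $g_i(1)=0$.
- $\gamma_i(c,p)=g_i(c)-(p-c)q_i(p)$ is the *gap* of price $p$ at cost $c$. It lies in $[0,1]$ for $c,p\in[0,1]$.
- $J_i$ is the stock after buyer $i$, with $J_0=k$. Buyer $i$ arrives in *state* $(i,J_{i-1})$.
- $V_i(j)$ is the optimal revenue from buyers $i+1,\dots,n$ with $j$ units.
- $C_i(j)=V_i(j)-V_i(j-1)$ is the *marginal value*, with the convention $C_i(0)=1$. Thus $V_n=0$, $\mathsf{Opt}=V_0(k)$, and
$$V_{i-1}(j)=V_i(j)+g_i(C_i(j)).\tag{1}$$
- $x_i(j)$ is minus the slope of the chord of $g_i$ between $C_i(j)$ and $C_i(j-1)$. If these coincide, we use the right derivative. We set $x_i(0)=0$.

**Claim 2.2.** *For $1\le j\le k$,*
$$C_{i-1}(j)=(1-x_i(j))\,C_i(j)+x_i(j)\,C_i(j-1).\tag{2}$$
*Both $C_i(j)$ and $x_i(j)$ lie in $[0,1]$. The former is non-increasing in $j$ and the latter is non-decreasing in $j$. Moreover, every policy satisfies*
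$$\mathsf{Opt}-\mathsf{Rev}(\pi)=\mathbf E\sum_i\gamma_i(C_i(J_{i-1}),p_i).\tag{3}$$

*Proof.* Subtracting (1) at $j-1$ from (1) at $j$ gives (2). Backward induction then gives $C_i(j)\le C_{i-1}(j)\le C_i(j-1)$, which proves the statements about $C_i$. Those about $x_i$ follow from convexity of $g_i$.

By (1), the conditional expectation of $V_{i-1}(J_{i-1})-V_i(J_i)$, minus the expected payment of buyer $i$, is $\gamma_i(C_i(J_{i-1}),p_i)$. Summing over $i$ gives (3). ∎

### 2.2 Few Marginal Values Suffice

**Lemma 2.3.** *There are sets $\mathcal C_1,\dots,\mathcal C_n\subseteq[0,1]$, each of size $O(\sqrt k\log(2nT))$, such that $\Gamma_i(p):=\min_{c\in\mathcal C_i}\gamma_i(c,p)$ satisfies, for every policy $\pi$,*
$$\mathbf E\sum_i\Gamma_i(p_i)\le\mathsf{Opt}-\mathsf{Rev}(\pi)+1/T.$$

*Proof.* The quantiles $U_i=q_i(v_i)$ are independent and uniform. Almost surely, buyer $i$ accepts exactly when $U_i<q_i(p_i)$. Define a *shadow stock* by
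$$B_0=k,\qquad B_i=B_{i-1}-\zeta_i,\qquad\zeta_i=\mathbf 1[U_i<x_i(B_{i-1})].$$
It does not depend on $\pi$.

**Step 1: Measuring gaps at the shadow stock.** Consider the potential
$$\Phi_i=V_i(B_i)+(J_i-B_i)\,C_i(B_i).$$
We have $\Phi_0=\mathsf{Opt}$ and $\Phi_n\ge0$. Condition on $v_1,\dots,v_{i-1}$, and write $b=B_{i-1}$, $j=J_{i-1}$, $p=p_i$ and $q=q_i(p)$.

Suppose $b\ge1$. Put $c=C_i(b)$, $c'=C_i(b-1)$ and $x=x_i(b)$. For either value of $B_i$, we have $\Phi_i=V_i(b-1)+(J_i-b+1)C_i(B_i)$. Both stocks drop together with probability $\min\{q,x\}$. Hence (1) and (2) give
$$\begin{aligned}\mathbf E\Phi_i&=V_i(b-1)+(j-b+1)C_{i-1}(b)-cq-(c'-c)\min\{q,x\},\\ \Phi_{i-1}&=V_i(b-1)+(j-b+1)C_{i-1}(b)+g_i(c').\end{aligned}$$
Since $(c'-c)x=g_i(c)-g_i(c')$,
$$\Phi_{i-1}-\mathbf E\Phi_i-pq=\begin{cases}\gamma_i(c',p)&\text{if }q\le x,\\ \gamma_i(c,p)&\text{if }q>x.\end{cases}$$
If $b=0$, the left side is $q-pq=\gamma_i(C_i(0),p)$.

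Summing over $i$, we obtain random indices $b_i\in\{B_{i-1},B_{i-1}-1\}$, all non-negative, with
$$\mathbf E\sum_i\gamma_i(C_i(b_i),p_i)\le\mathsf{Opt}-\mathsf{Rev}(\pi).\tag{4}$$

**Step 2: The shadow stock is concentrated.** Fix $m$. Let $h_i(b)$ be the expectation of $B_m$ when the chain starts from $B_i=b$. Put $d_i(b)=h_i(b)-h_i(b-1)$ and $d_i(0)=0$. For $b\ge1$ we have $d_m(b)=1$ and
$$d_{i-1}(b)=(1-x_i(b))\,d_i(b)+x_i(b-1)\,d_i(b-1).$$
By Claim 2.2, the coefficients are non-negative and sum to at most $1$. So all $d_i(b)$ lie in $[0,1]$. Telescoping $h_i(B_i)$ gives
$$\mathbf EB_m-B_m=\sum_{i\le m}d_i(B_{i-1})\big(\zeta_i-x_i(B_{i-1})\big).$$

Let $|\tau|\le1/2$, $d\in[0,1]$ and $\zeta\sim\mathrm{Ber}(x)$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ implies
$$\mathbf E\,e^{\tau d(\zeta-x)-\tau^2\zeta}\le e^{-\tau dx}(1+\tau dx)\le1.$$
Since $\sum_i\zeta_i\le k$, it follows that $\mathbf E\,e^{\tau(\mathbf EB_m-B_m)}\le e^{\tau^2k}$. Taking $\tau=\pm1/(2\sqrt k)$ and $z=2\ln(3nT)$ gives
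$$\Pr\big[|B_m-\mathbf EB_m|>z\sqrt k\big]\le3e^{-z/2}=1/(nT).$$

Finally, let $\mathcal C_i=\{C_i(b):0\le b\le k,\ |b-\mathbf EB_{i-1}|\le z\sqrt k+1\}$. Then $C_i(b_i)\in\mathcal C_i$ except with probability $1/(nT)$. Gaps are at most $1$, so (4) proves the lemma. ∎

## 3 Lower Bound for Regular Buyers

**Theorem 3.1.** *Let $n\ge2k$. The following hold for every algorithm, with absolute implied constants.*

*(a) If $T\ge nk^{5/2}$, the regret is $\Omega(k^{3/4}\sqrt{nT})$ on some instance with regular buyers.*

*(b) There is a threshold $T_0(n,k)$, with $T_0(n,1)=n^5$, such that for $T\ge T_0(n,k)$ the same bound holds on some instance with identically distributed regular buyers.*

We first describe the typical states of a day. We then state the properties of the hard instances and derive the theorem from them. The construction is deferred to Section 3.3.

### 3.1 Notation

Let $\kappa$, and then $\kappa'$, be sufficiently small absolute constants. Our parameters satisfy
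$$\frac{k-1/2}{n}\le q_0\le\frac kn,\qquad\frac{\kappa}{2\sqrt k}\le\eta\le\frac{\kappa}{\sqrt k},\qquad\lambda=\eta q_0,\qquad w=\kappa'\Big(\frac{n\sqrt k}{T}\Big)^{1/4}.$$
We take $T_0(n,k)\ge nk^{5/2}$, so $w\le\kappa'/\sqrt k$ in both parts of the theorem.

- $Q=[q_0,(1+\eta)q_0]\subseteq(0,3/4]$ is the range of typical sale probabilities.
- A state $(i,j)$ is *central* if $i\le n/2$, $1\le j\le k$ and $|j-(n-i)q_0|\le5\sqrt k$.
- A day is *alive* at buyer $i$ if its first $i$ states are central.
- On a *reference day*, the purchase indicators are independent $\mathrm{Ber}(q_0)$ variables, regardless of prices and stock. We write $\mathbf E^\circ$ for expectation over such a day.
- $\nu_s$ is the probability that a reference day visits state $s$ while alive.

**Claim 3.2.** *There are absolute constants $a\in(0,1/4]$ and $A\ge1$ such that the following hold.*

1. *If $(i,j)$ is central and $X\sim\mathrm{Bin}(n-i,q_0)$, then $\Pr[X=j-1]$ and $\Pr[X=j]$ are at least $4a/\sqrt k$. Also, $\Pr[X<j]$ and $\Pr[X\ge j]$ are at least $4a$.*
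2. *A reference day visits any given state with $i>n/4$ with probability at most $A/\sqrt k$.*
3. *A reference day is alive at buyer $\lfloor n/2\rfloor$ with probability at least $2/5$.*
4. *A sequence of at most $n$ bits whose conditional means lie in $Q$ is within total variation distance $\kappa$ of independent $\mathrm{Ber}(q_0)$ bits.*

*Proof.* For item 1, the variance of $X$ lies in $[k/8,k]$. So for $k$ above an absolute constant, the bounds follow from the local and ordinary central limit theorems for binomials. For bounded $k$, use $n-i\ge k$ and $\binom ml\ge(m/l)^l$ to get $\Pr[X=l]\ge16^{-k}$ for all $0\le l\le k$.

Item 2 is trivial for $k<8$. Otherwise $\mathrm{Bin}(i-1,q_0)$ has variance $\Omega(k)$, so its point masses are $O(1/\sqrt k)$.

For item 3, consider the first $\lfloor n/2\rfloor$ buyers. By Markov's inequality, they make $k$ or more purchases with probability at most $1/2$. By Kolmogorov's inequality, the running count of purchases deviates from its mean by more than $4\sqrt k$ with probability at most $1/32$. If neither happens, all their states are central, because $|k-(n-1)q_0|\le1$.

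For item 4, we use
$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}.\tag{5}$$
By the chain rule, the total divergence is at most $2nq_0\eta^2\le2\kappa^2$. Pinsker's inequality finishes the proof. ∎

From now on we assume $\kappa\le\min\{a/(5A),1/200\}$.

### 3.2 $\Omega(k^{3/4}\sqrt{nT})$ Regret: Proof of Theorem 3.1

For a sign vector $\theta$, let $\theta^s$ be $\theta$ with coordinate $s$ flipped.

**Lemma 3.3.** *In either part of Theorem 3.1, there are parameters $q_0,\eta$, a set $\mathcal S$ of central states with $i>n/4$, and regular instances indexed by $\theta\in\{\pm1\}^{\mathcal S}$. In part (b), each instance has identical buyers. All instances have the same marginal values $C_i(j)$, and the following hold.*

1. *$\sum_{s\in\mathcal S}\nu_s\ge n/25$.*
2. *For every central $(i,j)$ and every price $p$,*
$$\gamma_i^\theta(C_i(j),p)\ge\tfrac a2\,\mathrm{dist}(q_i^\theta(p),Q).$$
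3. *For every $s=(i,j)\in\mathcal S$, every price has gap at least $\Delta:=\sigma^2\lambda w^2/8$ at cost $C_i(j)$ in at least one of the instances $\theta,\theta^s$. Here $\sigma\in(0,1]$ is an absolute constant.*
4. *For every $\theta,i,p$, at most one $s$ has $q_i^{\theta^s}(p)\ne q_i^\theta(p)$. For that $s$, both numbers lie in $Q$ and differ by at most $3\lambda w^2/a$.*

*Proof of Theorem 3.1.* We bound the average regret over $\theta$, so we may assume that the algorithm is deterministic.

Fix a policy $\pi$ and a day's sequence of purchases. Call an offer a *$\theta$-mistake* if the day is alive, the state $(i,j)$ is in $\mathcal S$, and the price has gap at least $\Delta$ at cost $C_i(j)$ in instance $\theta$. Let $N_\theta^\pi\le n$ count these mistakes.

**Step 1: Passing to reference days.** Let $r$ be the one-day regret of $\pi$ in instance $\theta$. By (3), $r\ge\Delta\,\mathbf EN_\theta^\pi$.

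Consider a modified day on which every sale probability is replaced by the nearest point of $Q$. Couple it with the true day using common uniform variables. By (3) and Lemma 3.3(2), the probability that their first disagreement occurs while alive is at most $2r/a$. Otherwise they have the same mistakes. Applying Claim 3.2(4) to the modified day gives
$$r\ge\Delta\big(\mathbf E^\circ N_\theta^\pi-\kappa n-2nr/a\big).$$
For small $\kappa'$ we have $n\Delta\le\sqrt k\,w^2\le a/2$. Therefore
$$r\ge\tfrac\Delta2\big(\mathbf E^\circ N_\theta^\pi-\kappa n\big).\tag{6}$$

**Step 2: The signs cannot all be learned.** Let $\mathbb P_\theta$ be the law of the $T$-day transcript, and let $t_s(\theta)$ be the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^s}$. There are at most $nT$ offers. The chain rule, (5) and Lemma 3.3(4) give
$$\sum_s\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^s})\le nT\cdot\frac4{q_0}\Big(\frac{3\lambda w^2}a\Big)^2\le36Tw^4.$$
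Claim 3.2(2) and $\sum_s\nu_s\le n$ give $\sum_s\nu_s^2\le An/\sqrt k$. By the Pinsker and Cauchy–Schwarz inequalities, for small $\kappa'$,
$$\sum_s\nu_st_s(\theta)\le\sqrt{18AnTw^4/\sqrt k}=\sqrt{18A}\,(\kappa')^2n\le n/50.$$

Let $f_{s,\theta}(\pi)\in[0,\nu_s]$ be the probability that $\pi$ makes a $\theta$-mistake at $s$ on a reference day. Lemma 3.3(3) gives $f_{s,\theta}(\pi)+f_{s,\theta^s}(\pi)\ge\nu_s$ for every $\pi$. Since $\pi_t$ is a function of the transcript,
$$\mathbf E_\theta f_{s,\theta}(\pi_t)+\mathbf E_{\theta^s}f_{s,\theta^s}(\pi_t)\ge\nu_s(1-t_s(\theta)).$$
Sum over $s$ and average over $\theta$, as in Assouad's method. The average of $\mathbf E_\theta\mathbf E^\circ N_\theta^{\pi_t}$ is then at least $\frac12(n/25-n/50)=n/100$. By (6), the average total regret is at least
$$\frac{Tn\Delta}{400}=\Omega(T\sqrt k\,w^2)=\Omega(k^{3/4}\sqrt{nT}).\qquad∎$$

### 3.3 Constructing the Instances: Proof of Lemma 3.3

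We specify each distribution through its profit function.

**Claim 3.4.** *Let $g:[0,1]\to[0,\infty)$ be continuously differentiable and convex, and strictly convex where it is positive. Suppose that $g(0)>0$, $g'(0)\ge-1$, and $g$ vanishes near $1$. Then $g$ is the profit function of a regular distribution on $[0,1]$ with a density. Where $g(c)>0$, the price $p(c)=c+g(c)/|g'(c)|$ is strictly increasing in $c$ and has sale probability $|g'(c)|$.*

*Proof.* For $x\in(0,1]$, define
$$R(x)=\min_{c\in[0,1]}\{g(c)+cx\}.\tag{7}$$
This function is concave and satisfies $0\le R(x)\le x$. The minimizer $c(x)$ is unique, is continuous in $x$, and has $g(c(x))>0$. Thus $(R(x)/x)'=-g(c(x))/x^2<0$. For uniform $U$, the value $R(U)/U$ therefore has a density and revenue curve $R$.

Its sale probabilities satisfy $pq(p)\le R(q(p))\le g(c)+cq(p)$ whenever $q(p)>0$. So no price earns more than $g(c)$ at cost $c$. If $g(c)>0$ and $x=|g'(c)|$, then $c$ is the minimizer in (7), and the price $R(x)/x=p(c)$ earns exactly $g(c)$. This price increases with $c$ because $x$ decreases. If $g(c)=0$, price $1$ earns $g(c)$. ∎

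#### 3.3.1 Step 1: The Base Instance

Let $\xi=a4^{-n}$ and
$$G(c)=q_0\big(\tfrac12-c\big)+\tfrac\lambda2\big(\tfrac12-c\big)^2.$$
On $[0,1/2]$ we have $-G'\in Q$ and $G''=\lambda$.

Set $g=G$ on $[0,1/2-\xi]$. Continue $g$ by the parabola that has the same value and slope at $1/2-\xi$ and has a double zero. This zero is at most $1/2+\xi$, and we set $g=0$ beyond it. In the base instance, every buyer has profit function $g$.

To compute the marginal values, put $u_m(0)=1/2$. For $j\ge1$, put $u_0(j)=0$ and
$$u_{m+1}(j)=u_m(j)+G(u_m(j))-G(u_m(j-1)).\tag{8}$$
By induction on $m$,
$$u_m(j)=\tfrac12\Pr[Z_m\ge j]$$
for a chain with $Z_0=0$ and increments in $\{0,1\}$. At step $m+1$, its probability of moving from $j-1$ to $j$ is minus the chord slope of $G$ between $u_m(j)$ and $u_m(j-1)$, or $q_0$ if these coincide. This probability lies in $Q$.

In particular, $\Pr[Z_m=0]\ge4^{-n}$ for $m\le n$, so $u_m(j)\le1/2-\xi$ for $j\ge1$. At these points $g=G$, and also $G(1/2)=0=g(1)$. Comparing (8) with (1) shows that
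$$C_i(j)=u_{n-i}(j)\qquad\text{for }j\ge1.$$

By Claim 3.2(4), $Z_m$ is within total variation distance $\kappa$ of $\mathrm{Bin}(m,q_0)$. Together with Claim 3.2(1), this gives
$$C_i(j)\in[a,1/2-a]\qquad\text{for every central state }(i,j).\tag{9}$$

#### 3.3.2 Step 2: Choosing Well-Separated States

Let $\mathcal S$ consist of the central states $(i,j)$ with $i>n/4$ for which both $\Pr[Z_{n-i}=j-1]$ and $\Pr[Z_{n-i}=j]$ are at least $2a/\sqrt k$. For $s=(i,j)\in\mathcal S$, write $c_s=C_i(j)$.

Fix $i\in(n/4,n/2]$. The mass of $Z_{n-i}$ falls short of the binomial mass by $2a/\sqrt k$ or more at no more than $\kappa\sqrt k/(2a)$ integers. So at most $\kappa\sqrt k/a$ central states of buyer $i$ lie outside $\mathcal S$. A reference day visits one of them with probability at most $A\kappa/a\le1/5$.

By Claim 3.2(3), buyer $i$ therefore contributes at least $1/5$ to $\sum_s\nu_s$. There are $\lfloor n/2\rfloor-\lfloor n/4\rfloor\ge n/5$ such buyers. This proves item 1 of the lemma.

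In part (a), let $\mathcal S_i$ be the states in $\mathcal S$ that belong to buyer $i$. In part (b), let $\mathcal S_i=\mathcal S$ for every $i$.

**Claim 3.5.** *For suitable $q_0,\eta$ and $T_0(n,k)$, the following holds for all $i$ and $s\in\mathcal S_i$. The cost $c_s$ is more than $2w$ away from the marginal value of every other state that lies in $\mathcal S_i$ or belongs to buyer $i$.*

*Proof.* In part (a), $u_m(j-1)-u_m(j)=\frac12\Pr[Z_m=j-1]$. The definition of $\mathcal S$ thus gives separation $a/\sqrt k$, which exceeds $2w$ for small $\kappa'$.

In part (b), (8) shows that $u_m(j)$ is a polynomial in $(q_0,\eta)$, and it is zero for $j>m$. For $1\le j\le m$ and $\eta=0$, it equals $\frac12\Pr[\mathrm{Bin}(m,q_0)\ge j]$. The lowest-order term of this expression is $\frac12\binom mjq_0^j$, which determines $(m,j)$. So these polynomials are distinct.

We can therefore fix $(q_0,\eta)$ in the permitted rectangle, independently of $T$, so that their values are distinct. Since $w\to0$ as $T\to\infty$, a suitable $T_0(n,k)$ exists.

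For $k=1$, consecutive marginal values differ by at least
$$\tfrac12q_0\Pr[Z_m=0]\ge\tfrac12q_0\big(1-(1+\eta)q_0\big)^n\ge\frac{e^{-3}}{4n}.$$
When $T\ge n^5$ we have $w\le\kappa'/n$, which suffices for small $\kappa'$. ∎

#### 3.3.3 Step 3: Hiding One Sign at Each State

Let $S(y)=\sigma y(1-y^2)^3$ on $[-1,1]$, and $S=0$ elsewhere. Choose the absolute constant $\sigma\in(0,1]$ so that $|S|,|S''|\le1/2$. Then $S$ is twice continuously differentiable, $S(0)=0$ and $S'(0)=\sigma$. Define
$$g_i^\theta(c)=g(c)+\lambda w^2\sum_{s\in\mathcal S_i}\theta_s\,S\Big(\frac{c-c_s}w\Big).$$

Take $\kappa'\le\sigma a/12$. By (9) and Claim 3.5, the summands have disjoint supports inside $[a/2,1/2-a/2]$. Hence, on $[0,1/2-\xi]$,
$$\lambda/2\le(g_i^\theta)''\le3\lambda/2\qquad\text{and}\qquad-(g_i^\theta)'\in Q.\tag{10}$$
The second statement holds because the derivative is monotone and is unchanged at the two endpoints.

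Claim 3.4 now turns the functions $g_i^\theta$ into regular distributions, which are identical in part (b). Claim 3.5 and $S(0)=0$ give $g_i^\theta(C_i(j))=g(C_i(j))$ for all $i,j$. By (1), every instance has the marginal values of the base instance. It remains to verify items 2–4.

**Item 4.** Flipping $\theta_s$ affects buyer $i$ only if $s\in\mathcal S_i$. It then changes (7) only at those $x$ whose minimizer is within $w$ of $c_s$. So it changes sale probabilities only on $[p(c_s-w),p(c_s+w)]$, where $p(\cdot)$ is computed from the base function $g$. These intervals are disjoint for different $s\in\mathcal S_i$.

Let $p$ lie in this interval. By Claim 3.4, there is a cost $c$ with $|c-c_s|\le w$ such that
$$q_i^\theta(p)=|(g_i^\theta)'(c)|=g_i^\theta(c)/(p-c).$$
This number lies in $Q$. We also have $q_i^{\theta^s}(p)\le g_i^{\theta^s}(c)/(p-c)$ and $g_i^\theta(c)\ge g(1/2-a/2)\ge aq_0/2$. Therefore
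$$q_i^{\theta^s}(p)-q_i^\theta(p)\le q_i^\theta(p)\cdot\frac{\lambda w^2}{aq_0/2}\le\frac{3\lambda w^2}a.$$
Exchanging $\theta$ and $\theta^s$ completes item 4.

**Item 2.** The inequality $g_i^\theta(c+z)\ge(p-c-z)q_i^\theta(p)$ gives
$$\gamma_i^\theta(c,p)\ge g_i^\theta(c)-g_i^\theta(c+z)-zq_i^\theta(p).\tag{11}$$
Take $c=C_i(j)$ and $z=\pm a/2$. By (9) and (10), the right side equals $z(x-q_i^\theta(p))$ for some $x\in Q$. Choosing the appropriate sign proves item 2.

**Item 3.** We have $(g_i^\theta)'(c_s)=g'(c_s)+\theta_s\sigma\lambda w$. Apply (11) with $c=c_s$ and $z=-\theta_s\sigma w$. Taylor's theorem and (10) give
$$\gamma_i^\theta(c_s,p)\ge\theta_s\sigma w\big(g'(c_s)+q_i^\theta(p)\big)+\tfrac14\sigma^2\lambda w^2.$$
Add the same inequality for $\theta^s$. Using item 4 and $w\le\sigma a/12$,
$$\gamma_i^\theta(c_s,p)+\gamma_i^{\theta^s}(c_s,p)\ge\tfrac12\sigma^2\lambda w^2-3\sigma\lambda w^3/a\ge2\Delta.$$
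This proves item 3 and completes the proof of Lemma 3.3. ∎

## 4 A Matching Algorithm for Regular Buyers

**Theorem 4.1.** *For all $1\le k\le n$ and $T\ge2$, there is an algorithm with running time $\mathrm{poly}(n,T)$ and regret $\widetilde O(k^{3/4}\sqrt{nT})$ on every instance with regular buyers.*

We use regularity only through the following known fact (see [Ewe13]).

**Claim 4.2.** *The function $\psi_i=1/q_i$ is convex where it is finite.*

*Proof.* For $y\ge1$, we have $\psi_i(p)\le y$ exactly when $p\le yR_i(1/y)$. The function $yR_i(1/y)$ is a perspective of a concave function, so it is concave. Hence the epigraph of $\psi_i$ is convex. ∎

### 4.1 The Two-Step Algorithm

The algorithm uses the price grid $\{0,1/T,\dots,1\}$. Let $L=\lceil\log_2\sqrt{nT/k}\rceil$, and let $\beta$ be a large constant multiple of $\ln(nT)$, rounded up.

**Step 1: Learning sale probabilities up to a constant factor.** A *test* of price $p$ at level $l$ offers $p$ to the same buyer repeatedly. It answers "high" as soon as $\beta$ offers are accepted. It answers "low" if this has not happened after $\beta2^l$ offers.

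For each buyer and each $l=1,\dots,L$, run a binary search on the grid with these tests, treating price $0$ as high and price $1$ as low. The search returns a high price $p^{(l)}$ whose successor is low. All buyers are tested in parallel while stock lasts, and buyers who have finished are offered price $1$.

The buyer's $l$-th *cell* consists of the grid prices $p$ for which $l$ is the least index with $p\le p^{(l)}$. It is an interval of the grid, and its *scale* is $Y=2^{l-2}$. Prices in no cell are *tail* prices.

**Step 2: Optimistic pricing.** Fix a buyer $i$ and a cell of scale $Y$. For an interval $I$ of the cell, let $N(I)$ count the offers made to $i$ at prices in $I$ on earlier days of Step 2. Write $p_s$ and $X_s$ for the price and acceptance indicator of such an offer.

The cell's *confidence set* consists of the convex functions $h$ on the cell, with values in $[\max\{1,Y\},8Y]$, such that for every interval $I$,
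$$\Big|\sum_{s:\,p_s\in I}\big(X_sh(p_s)-1\big)\Big|\le\mathrm{rad}(I):=\sqrt{\beta YN(I)}+\beta Y.\tag{12}$$

On each remaining day, the algorithm does the following.

1. For a price in a cell, set $\bar q_i(p)=1/\min_hh(p)$, where $h$ ranges over the confidence set. Use $\bar q_i(p)=1$ if the set is empty.
2. For a tail price, set $\bar q_i(p)=2^{1-L}$.
3. Solve (1) over grid prices with $\bar q_i$ in place of $q_i$, obtaining $\bar g_i,\bar V_i,\bar C_i$. Play the resulting policy.

Each minimum is a linear program of polynomial size. The proof of Claim 2.2 shows that $\bar C_i(j)\in[0,1]$.

Call a day of Step 2 *good* if, at its start, every confidence set contains the restriction of the true $\psi_i$, and every tail price has $q_i(p)\le2^{1-L}$. On a good day, $\bar q_i\ge q_i$.

**Claim 4.3.** *Step 1 has regret $\widetilde O(\sqrt{nkT})$. With probability at least $1-1/(nT)$, all days of Step 2 are good.*

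*Proof.* Each buyer undergoes at most $K=L\lceil\log_2T\rceil$ tests. Step 1 makes at most $nK\beta$ sales, so the stock runs out on at most $\min\{nK\beta/k,T\}$ of its days. On any other day, every unfinished buyer receives an offer, so there are at most $K\beta2^L$ such days. Each day costs at most $k$, and $\min\{n,kT\}\le\sqrt{nkT}$. This proves the regret bound.

By Chernoff bounds, except with probability $e^{-\beta/6}$ per test, "high" implies $q_i(p)>2^{-l-1}$ and "low" implies $q_i(p)<2^{1-l}$. If all tests are correct, monotonicity of $q_i$ gives $Y\le\psi_i\le8Y$ on each cell, as well as the bound for tail prices.

For $h=\psi_i$, the terms in (12) are then martingale differences whose magnitude and conditional variance are at most $8Y$. Fix a buyer, an interval and a value $N\ge1$ of its count, and put $z=\sqrt{\beta YN}+\beta Y$. Bernstein's inequality for martingales [Fre75] bounds the probability of violating (12) by
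$$2\exp\Big(-\frac{z^2}{16YN+16Yz/3}\Big)\le2e^{-\beta/22}.$$
A union bound over the $\mathrm{poly}(n,T)$ events completes the proof. ∎

### 4.2 $\widetilde O(k^{3/4}\sqrt{nT})$ Regret: Proof of Theorem 4.1

Consider an offer $s$ made in state $(i,j)$ on a good day. Define its *margin* and *width* by
$$\mu_s=p_s-\bar C_i(j),\qquad W_s=\mu_s\big(\bar q_i(p_s)-q_i(p_s)\big).$$
We have $\mu_s\in[0,1]$, because $\bar g_i\ge0$ on $[0,1]$ and $\bar q_i>0$.

If $p_s$ lies in a cell, define its *relative error* $\epsilon_s=\bar q_i(p_s)/q_i(p_s)-1\in[0,7]$. Then $W_s=\mu_s\epsilon_sq_i(p_s)$. The main estimate is the following lemma, proved in Section 4.3.

**Lemma 4.4.** *Fix a buyer $i$, a cell of scale $Y$, a cost $c\in[0,1]$, and numbers $\mu>0$ and $\epsilon\in(0,8]$. Let $\mathcal H$ be the set of offers to $i$ in this cell, made on good days, that satisfy*
$$\mu/2<\mu_s\le\mu,\qquad\epsilon/2<\epsilon_s\le\epsilon,\qquad\gamma_i(c,p_s)\le2W_s.$$
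*Then $|\mathcal H|=O(\beta Y\epsilon^{-2}\log^2T)$.*

*Proof of Theorem 4.1.* We first bound the regret of a good day by its widths. At any cost $c\in[0,1]$ there is an optimal price $p^*\ge c$. Rounding it down to a grid price $p$ gives gap at most $q_i(p)/T$. By (3), some grid policy has revenue at least $\mathsf{Opt}-k/T$.

Telescoping $\bar V$ as in (3) shows that every grid policy satisfies
$$\bar V_0(k)-\mathsf{Rev}(\pi)=\mathbf E\sum_i\big[\bar g_i(\bar c_i)-(p_i-\bar c_i)q_i(p_i)\big],\qquad\bar c_i=\bar C_i(J_{i-1}).\tag{13}$$
On a good day, for every grid price $p$ and every $c\in[0,1]$,
$$\bar g_i(c)\ge\max\{0,(p-c)\bar q_i(p)\}\ge(p-c)q_i(p).\tag{14}$$
Hence $\bar V_0(k)\ge\mathsf{Opt}-k/T$. For the policy we play, the summands in (13) are the widths. So the day's regret is at most $k/T+\mathbf E\sum_sW_s$.

Let $\Lambda$ be the expected total regret of good days, and let $\epsilon_0=n^{1/2}k^{-1/4}T^{-1/2}$. Whether a day is good is determined before it starts. Assign each offer on a good day to the first of the following cases that applies.

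- **Case 1: $p_s$ is a tail price.** These widths sum to at most $nT2^{1-L}\le2\sqrt{nkT}$.
- **Case 2: $W_s\le\Gamma_i(p_s)/2$.** Applying Lemma 2.3 to each day's policy bounds their expected sum by $(\Lambda+1)/2$.
- **Case 3: $W_s\le\epsilon_0q_i(p_s)$.** There are at most $kT$ sales, so their expected sum is at most $\epsilon_0kT$.
- **Case 4: all other offers.** Here $\mu_s\epsilon_s>\epsilon_0\ge T^{-1/2}$, and some $c\in\mathcal C_i$ has $\gamma_i(c,p_s)\le2W_s$.

Group the offers in Case 4 by buyer, cell, cost $c$, and the powers of two $\mu\le1$ and $\epsilon\le8$ obtained by rounding $\mu_s$ and $\epsilon_s$ up. There are $\widetilde O(n\sqrt k)$ groups, and $\epsilon\ge\epsilon_0$ in each. Every width in a group is at most $\epsilon/Y$. By Lemma 4.4, each group contributes $\widetilde O(1/\epsilon_0)$.

Combining the four cases,
$$\Lambda\le k+2\sqrt{nkT}+\frac{\Lambda+1}2+\epsilon_0kT+\widetilde O\Big(\frac{n\sqrt k}{\epsilon_0}\Big).$$
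Thus $\Lambda=\widetilde O(k^{3/4}\sqrt{nT})$. By Claim 4.3, Step 1 adds $\widetilde O(\sqrt{nkT})$, and the days that are not good add at most $kT/(nT)\le1$. ∎

### 4.3 Counting Offers at One Cost: Proof of Lemma 4.4

We drop the index $i$. Assume that $\mathcal H$ is nonempty, and let $p^-$ and $p^+$ be its smallest and largest prices.

#### 4.3.1 Step 1: $\psi$ Is Nearly Affine

**Claim 4.5.** *There is an affine function $\varphi$ with $0\le\psi-\varphi\le80\epsilon Y$ on $[p^-,p^+]$.*

*Proof.* Write $g=g(c)$ and $\rho(p)=g\psi(p)-(p-c)=\gamma(c,p)\psi(p)$. This function is convex and non-negative. It is at most $2\mu\epsilon$ at the prices of $\mathcal H$, and hence on all of $[p^-,p^+]$.

**Case 1: $gY\ge\mu/32$.** Take $\varphi(p)=(p-c)/g$. Then $\psi-\varphi=\rho/g\in[0,64\epsilon Y]$.

**Case 2: $gY<\mu/32$.** Let $D=\psi(p^+)-\psi(p^-)\ge0$. The definition of $\rho$ gives $p^+-p^-\le gD+2\mu\epsilon$.

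Take $s\in\mathcal H$ with $p_s=p^+$. This price attains $\bar g$ at cost $p^+-\mu_s$. Applying (14) to $p^-$ gives
$$\frac{\mu_s(1+\epsilon)}{\psi(p^+)}\ge\frac{\mu_s-(p^+-p^-)}{\psi(p^-)}.$$
Rearranging, and using $\psi(p^+)\le8Y$ and $\mu_s>\mu/2$,
$$\frac D{8Y}\le\epsilon+\frac{p^+-p^-}{\mu_s}\le5\epsilon+\frac D{16Y}.$$
So $D\le80\epsilon Y$. Since $\psi$ is non-decreasing, the constant function $\varphi=\psi(p^-)$ works. ∎

#### 4.3.2 Step 2: Few Offers Can Have Large Relative Error

We need one combinatorial fact. Say that a point $z$ is *isolated* from a collection of points if none of them equals $z$, and any two of them on the same side of $z$ have distances to $z$ within a factor strictly less than $2$.

**Claim 4.6.** *Suppose that each term of a sequence of grid prices is isolated from the earlier terms after at most $N_0\ge1$ of them are deleted. Then the sequence has length $O(N_0\log^2T)$.*

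*Proof.* Split the sequence into $m$ consecutive blocks of length $2N_0$ and a shorter remainder. Pick one term from each block, uniformly and independently. For each pick, the probability that its deletion set contains an earlier pick is at most $1/2$. So there is a subsequence of length at least $m/2$ in which every term is isolated from all earlier ones.

By the Erdős–Szekeres theorem, it has a strictly monotone subsequence $y_1,\dots,y_r$ with $r\ge\sqrt{m/2}$. For $t\ge3$, isolation gives $|y_t-y_1|<2|y_t-y_{t-1}|$, that is, $|y_t-y_1|>2|y_{t-1}-y_1|$. Since $|y_2-y_1|\ge1/T$, we get $r\le\log_2T+2$. ∎

*Proof of Lemma 4.4.* Let $\delta=\epsilon Y/16$. Cut the range of the convex function $\psi-\varphi$ from Claim 4.5 into bands of height $\delta$. This splits $[p^-,p^+]$ into $O(1)$ intervals. On each of them, after adding a constant to $\varphi$, we have $|\psi-\varphi|\le\delta$.

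Fix one such interval $P$. It suffices to show that the offers of $\mathcal H$ in $P$, listed in time order, satisfy Claim 4.6 with $N_0=O(\beta Y/\epsilon^2)$.

Fix such an offer $s$. Let $h$ be a member of that day's confidence set with $h(p_s)=1/\bar q(p_s)$. Then $\psi(p_s)-h(p_s)=\epsilon_sh(p_s)\ge8\delta$. So the convex function $f=h-\varphi$ has $f(p_s)\le-7\delta$.

The grid prices in $P$ with $|f|>2\delta$ form at most three intervals, on each of which $f$ has constant sign. Let $I$ be one of them. Throughout $I$, the difference $h-\psi$ has constant sign and magnitude at least $\delta$. Let $M$ count the accepted offers among those counted by $N(I)$. Both $h$ and $\psi$ satisfy (12), so
$$\delta M\le2\,\mathrm{rad}(I)\qquad\text{and}\qquad N(I)\le8YM+\mathrm{rad}(I).$$
Hence $N(I)\le(264/\epsilon)\,\mathrm{rad}(I)$, which implies $N(I)=O(\beta Y/\epsilon^2)$.

A buyer receives at most one offer per day, so these counts include every earlier term of our sequence that lies in the three intervals. Delete those terms. All remaining earlier prices have $|f|\le2\delta$, so they differ from $p_s$.

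Suppose that two of them, $z$ and $z'$, lie on the same side of $p_s$ and satisfy $|z'-p_s|\ge2|z-p_s|$. Convexity gives
$$f(z)\le\tfrac12(-7\delta)+\tfrac12(2\delta)<-2\delta,$$
a contradiction. So $p_s$ is isolated from the remaining terms, and Claim 4.6 completes the proof. ∎
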